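\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{mdframed}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Noise Floor of Derivative-Free Optimization\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
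\maketitle

\begin{abstract}
We ask how small the gradient of a nonconvex function on a complete $n$-dimensional Riemannian manifold can be made by a randomized method that uses polynomially many function values, each with an adversarial error of at most $\delta$. The manifold and the Lipschitz constant $L$ are known, and only evaluations are counted. If the Hessian is $L$-Lipschitz, the accuracy $\mathcal O(n^{1/3}L^{1/3}\delta^{2/3})$ is attainable on every such manifold, with no condition on curvature. Up to a logarithmic factor, this is optimal already in $\mR^n$. If only the gradient is $L$-Lipschitz, curvature changes the answer. The optimal accuracy in $\mR^n$ is of order $n^{1/4}\sqrt{L\delta}$, whereas in the worst case over all manifolds it is of order $n^{3/8}\sqrt{L\delta}$, in both cases up to logarithmic factors. Hence there are noise levels at which polynomially many evaluations suffice in $\mR^n$, while $\exp(n^{\Omega(1)})$ are needed on a suitably constructed closed manifold. The usual finite-difference analysis gives the factor $n^{1/2}$ for both classes.
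\end{abstract}

\section{Introduction}

This paper is concerned with the accuracy to which one can solve a possibly nonconvex problem
\begin{equation}\label{eq:prob}
\min_{p\in\cM} f(p)
\end{equation}
on a complete $n$-dimensional Riemannian manifold $\cM$, when derivatives are unavailable and each value of $f$ carries an error of size at most $\delta$. We look for an \emph{$\epsilon$-stationary point}, that is, a point $p$ with $\|\grad f(p)\|\le\epsilon$. The errors are not assumed to be random, so averaging does not remove them. Informally, the \emph{noise floor} is the smallest $\epsilon$ that can be guaranteed with polynomially many evaluations.

We begin with the Euclidean case. With exact values, the cubic regularization of Nesterov and Polyak \cite{NP} keeps its $\mathcal O(\epsilon^{-3/2})$ rate when derivatives are replaced by finite differences \cite{CGT,DG}. With noise, the difference step $r$ cannot be reduced at will. If the derivative of order $s\in\{1,2\}$ is $L$-Lipschitz, central differences approximate the gradient to within $\mathcal O(\sqrt n\,(Lr^s+\delta/r))$; see \cite{BCCS} and the survey \cite{BCS}. The best choice of $r$ gives the accuracies
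\begin{equation}\label{eq:fd}
n^{1/2}\sqrt{L\delta}\quad(s=1),\qquad n^{1/2}L^{1/3}\delta^{2/3}\quad(s=2).
\end{equation}
Randomized smoothing tolerates more noise, since the bias of an average over a ball does not grow with $n$. This was exploited by Risteski and Li \cite{RL} for convex functions, and by Jin, Liu, Ge and Jordan \cite{JLGJ} for second-order stationary points. These works, and \cite{SV}, also prove lower bounds by hiding a random direction under the noise. For recent results on admissible noise in the highly smooth, strongly convex case, see \cite{Log}. In our problem, smoothing replaces the factors $n^{1/2}$ in \eqref{eq:fd} by $n^{1/4}$ and $n^{1/3}$, respectively. The argument relies on the translations of $\mR^n$.

{\bf Related works on manifolds:} Gradient descent \cite{BAC} and cubic regularization \cite{ABBC}, run along geodesics, satisfy the Euclidean complexity bounds on every complete manifold. Louzeiro, Silva, Yuan and Zhang \cite{LSYZ}, whose paper is our starting point, obtained a derivative-free cubic method with the same property. Their error bounds for finite differences involve no curvature, because they use only Taylor expansions along geodesics. They assume exact values, but adding noise to their estimates gives \eqref{eq:fd} on every complete manifold. Other derivative-free Riemannian methods are based on direct search \cite{KRZ}, on stochastic estimators \cite{LBM}, or on adaptive forward differences \cite{TMG}. We know of no curvature-free improvement of \eqref{eq:fd}.

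Curvature is known to obstruct acceleration for geodesically convex problems \cite{HM,CB22}. For nonconvex problems its role is less clear. For instance, Criscitiello and Boumal \cite{CB} ask whether it is really needed in their accelerated rates. We settle the analogous question for the noise floor.

{\bf Our contributions:} For randomized methods, we determine the factor that multiplies $L^{1/(s+1)}\delta^{s/(s+1)}$ in the noise floor, up to logarithms.
\begin{center}
\begin{tabular}{lccc}
\hline
 & bound \eqref{eq:fd} & optimal in $\mR^n$ & optimal on the worst manifold\\
\hline
Lipschitz Hessian ($s=2$) & $n^{1/2}$ & $n^{1/3}$ & $n^{1/3}$\\
Lipschitz gradient ($s=1$) & $n^{1/2}$ & $n^{1/4}$ & $n^{3/8}$\\
\hline
\end{tabular}
\end{center}
The Euclidean column follows from the known techniques just described, and we include its short proofs. The last column is our contribution.

For a Lipschitz Hessian, which is the setting of \cite{LSYZ}, the Euclidean floor is attained on every complete manifold with an absolute constant (Theorem~\ref{thm:hess}). The reason is that such a function can have a large gradient only in directions where the curvature is small. We therefore smooth along the gradients of the competing functions themselves.

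For a Lipschitz gradient, the Euclidean floor cannot be attained in general. The factor $n^{3/8}$ is attainable on every complete manifold (Theorem~\ref{thm:grad}), and we construct a closed manifold on which it is necessary (Theorem~\ref{thm:curved}). This manifold depends on $n$ and on the evaluation budget, and its scale depends on $\delta/L$. To our knowledge, it gives the first superpolynomial gap between the Riemannian and Euclidean costs of finding stationary points under the same assumptions (Corollary~\ref{cor:gap}).

The upper bounds concern the number of evaluations. They use sampling distributions that depend only on the geometry and are obtained by a separation argument. We do not claim that these distributions can be computed efficiently.

Section~2 fixes the notation and the oracle model. Section~3 states the method, and Section~4 bounds its complexity. Section~5 constructs the derivative approximations. Section~6 proves the lower bounds, and Section~7 concludes.

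\section{Preliminary}

Manifolds are smooth, connected, complete and of dimension $n\ge2$. A closed manifold is a compact one without boundary. We refer to \cite{doC,Bou} for background. We write $d$ for the distance, $\cB(p,r)$ for the closed ball, $R$ for the curvature tensor, and $\mathrm P_v$ for parallel transport along $t\mapsto\exp_p tv$, $0\le t\le1$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The constants in $\mathcal O(\cdot)$ are also absolute.

\begin{definition}
We denote by $[f]_1$ and $[f]_2$ the smallest constants such that, for all $(p,v)\in\T\cM$,
\begin{align*}
\|\mathrm P_v^{-1}\grad f(\exp_pv)-\grad f(p)\|&\le[f]_1\|v\|,\\
\|\mathrm P_v^{-1}\circ\hess f(\exp_pv)\circ\mathrm P_v-\hess f(p)\|_{\op}&\le[f]_2\|v\|.
\end{align*}
\end{definition}

A bound on $[f]_2$ does not include any bound on the Hessian itself.

\begin{lemma}[{\cite[Chapter 10]{Bou}, \cite[Proposition 2]{ABBC}}]\label{lem:taylor}
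If $[f]_1\le L$, then
\[
|f(\exp_pv)-f(p)-\langle\grad f(p),v\rangle|\le\tfrac L2\|v\|^2.
\]
If $[f]_2\le L$, then
\begin{align*}
\left|f(\exp_pv)-f(p)-\langle\grad f(p),v\rangle-\tfrac12\langle\hess f(p)[v],v\rangle\right|&\le\tfrac L6\|v\|^3,\\
\|\mathrm P_v^{-1}\grad f(\exp_pv)-\grad f(p)-\hess f(p)[v]\|&\le\tfrac L2\|v\|^2.
\end{align*}
\end{lemma}

These inequalities need the Lipschitz bound only along the geodesic in question. For smooth $\phi$, let $\|\nabla^{s+1}\phi\|$ be the norm of the covariant derivative of order $s+1$ as a multilinear form. The Ricci identity $(\nabla_u\hess\phi)[w]-(\nabla_w\hess\phi)[u]=R(u,w)\grad\phi$ gives
\begin{equation}\label{eq:ricci}
\|R(u,w)\grad\phi\|\le2\|\nabla^3\phi\|\,\|u\|\,\|w\|.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $[\phi]_s<\infty$. On any closed ball, $\phi$ is the $C^s$ limit of smooth functions $\phi_\eta$ that satisfy $\|\nabla^{s+1}\phi_\eta\|\le[\phi]_s+o(1)$ on that ball.
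\end{lemma}
\begin{proof}
In a chart, $\nabla^{s+1}\phi$ exists almost everywhere and has norm at most $[\phi]_s$. It differs from the array of partial derivatives of order $s+1$ by a continuous term, which involves only derivatives of order at most $s$. Since the metric is continuous, mollification in the chart has the required properties locally. Glue finitely many mollifications by a partition of unity. The terms containing derivatives of the partition sum to $o(1)$, because all the mollifications converge to $\phi$ in $C^s$.
\end{proof}

\begin{definition}
A $\delta$-oracle for $f$ answers a query $q\in\cM$ with a number $\tilde f(q)$ such that $|\tilde f(q)-f(q)|\le\delta$. The answer may depend on earlier queries. A method knows $\cM$ and the parameters of the problem, chooses its queries adaptively, possibly at random, and returns a point of $\cM$. Its cost is the number of queries.
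\end{definition}

Our lower bounds use only oracles for which $\tilde f$ is a fixed function.

\section{The Derivative-Free Riemannian Method}

\begin{assumption}\label{A1}
The function $f$ is bounded below. For the initial point $p_1$, we put $D_f\coloneqq f(p_1)-\inf f$.
\end{assumption}

\begin{assumption}\label{A2}
We are given $s\in\{1,2\}$ and $L>0$ such that $[f]_s\le L$.
\end{assumption}

The outer iteration is standard. It is gradient descent for $s=1$ and cubic regularization for $s=2$.

\begin{mdframed}
\textbf{Algorithm 1: Descent with noisy values}\\[0.2cm]
\textbf{Step 0.} Given $p_1\in\cM$ and $\epsilon>0$, define $r>0$ by $Lr^s=\epsilon/5000$. If $s=2$, put
\[
\kappa_B=7nLr,\qquad\varrho=\frac{\epsilon}{96\kappa_B},\qquad\sigma=\frac{\epsilon}{2\varrho^2}.
\]
Set $k=1$.\\
\textbf{Step 1.} Compute $g_k\in\T_{p_k}\cM$ and, if $s=2$, a self-adjoint operator $B_k$, such that
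\begin{equation}\label{eq:acc}
\|g_k-\grad f(p_k)\|\le\frac{\epsilon}{192},\qquad\|B_k-\hess f(p_k)\|_{\op}\le\kappa_B.
\end{equation}
\textbf{Step 2 ($s=1$).} If $\|g_k\|\le\epsilon/2$, return $p_k$. Otherwise set $v_k=-g_k/L$.\\
\textbf{Step 2 ($s=2$).} Let $v_k$ be a global minimizer of
\[
\langle g_k,v\rangle+\tfrac12\langle B_k[v],v\rangle+\tfrac\sigma6\|v\|^3.
\]
If $\|v_k\|\le\varrho$, return $\exp_{p_k}v_k$.\\
\textbf{Step 3.} Set $p_{k+1}=\exp_{p_k}v_k$, increase $k$ by one and go to Step 1.
\end{mdframed}

\begin{remark}
A poor Hessian only costs iterations, and the difference formula of \cite{LSYZ} will suffice for $B_k$. The noise floor is decided by the first inequality in \eqref{eq:acc}.
\end{remark}

\section{Worst-Case Complexity Analysis}

\begin{lemma}\label{lem:iter}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold, and that \eqref{eq:acc} holds at every iteration. Then Algorithm 1 returns an $\epsilon$-stationary point within $\mathcal O(I_s)$ iterations, where
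\[
I_1\coloneqq1+LD_f\,\epsilon^{-2},\qquad I_2\coloneqq1+n\sqrt L\,D_f\,\epsilon^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $s=1$. The returned point is $\epsilon$-stationary by \eqref{eq:acc}. At a nonterminal iteration, Lemma~\ref{lem:taylor} gives
\[
f(p_k)-f(p_{k+1})\ge\frac{\|g_k\|^2}{2L}-\frac{\epsilon\|g_k\|}{192L}\ge\frac{\epsilon^2}{16L}.
\]

Let $s=2$. The parameters satisfy $\epsilon/192=\sigma\varrho^2/96$, $\kappa_B=\sigma\varrho/48$ and $\sigma\ge16L$. The minimizer satisfies $g_k+B_k[v_k]+\frac\sigma2\|v_k\|v_k=0$, and the minimum value is at most $-\sigma\|v_k\|^3/12$; see \cite{NP}. If $\|v_k\|\le\varrho$, Lemma~\ref{lem:taylor} yields
\[
\|\grad f(\exp_{p_k}v_k)\|\le\frac\epsilon{192}+\kappa_B\varrho+\frac{\sigma+L}2\varrho^2\le\epsilon.
\]
Otherwise,
\[
f(p_k)-f(p_{k+1})\ge\frac{\sigma}{12}\|v_k\|^3-\frac{\epsilon}{192}\|v_k\|-\frac{\kappa_B}2\|v_k\|^2-\frac L6\|v_k\|^3
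\ge\frac{5\sigma}{96}\varrho^3\ge\frac{c\,\epsilon^{3/2}}{n\sqrt L}.
\]
In both cases the decreases sum to at most $D_f$.
\end{proof}

Put
\begin{equation}\label{eq:Theta}
\Theta\coloneqq
\begin{cases}
C_0\,n^{1/2},&\text{if }s=2,\text{ or if }s=1\text{ and }\cM=\mR^n,\\
C_0\,n^{3/4},&\text{otherwise,}
\end{cases}
\end{equation}
where $C_0\ge1$ is the absolute constant of Theorem~\ref{thm:sample} below. Proposition~\ref{prop:est} implements Step 1 whenever $\delta\le Lr^{s+1}/\Theta$. By the choice of $r$, this condition reads
\begin{equation}\label{eq:cond}
\epsilon\ge5000\,L^{1/(s+1)}(\Theta\delta)^{s/(s+1)}.
\end{equation}
Given $\beta\in(0,1)$, we use that implementation with failure probability $\beta/(2k^2)$ at iteration $k$.

\subsection{Lipschitz Hessian}

\begin{theorem}\label{thm:hess}
Let $\cM$ be any complete $n$-dimensional manifold, and let Assumptions~\ref{A1} and \ref{A2} hold with $s=2$. Suppose that
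\[
\epsilon\ge C\,n^{1/3}L^{1/3}\delta^{2/3}.
\]
Then, for every $\delta$-oracle, with probability at least $1-\beta$, Algorithm 1 returns an $\epsilon$-stationary point after $\mathcal O\big(n^3I_2\,(n+\ln(I_2/\beta))\big)$ evaluations.
\end{theorem}
\begin{proof}
The hypothesis implies \eqref{eq:cond}. Since $26Lr^s\le\epsilon/192$, Proposition~\ref{prop:est} and a union bound show that, with probability at least $1-\beta$, condition \eqref{eq:acc} holds at all iterations. Iteration $k$ costs $\mathcal O(\Theta^2n^s(n+\ln(k/\beta)))$ evaluations. Now apply Lemma~\ref{lem:iter}.
\end{proof}

\subsection{Lipschitz gradient}

\begin{theorem}\label{thm:grad}
Let $\cM$ be any complete $n$-dimensional manifold, and let Assumptions~\ref{A1} and \ref{A2} hold with $s=1$. Suppose that
\[
\epsilon\ge C\,n^{3/8}\sqrt{L\delta}.
\]
Then, for every $\delta$-oracle, with probability at least $1-\beta$, Algorithm 1 returns an $\epsilon$-stationary point after $\mathcal O\big(n^{5/2}I_1\,(n+\ln(I_1/\beta))\big)$ evaluations. If $\cM=\mR^n$, the factors $n^{3/8}$ and $n^{5/2}$ can be replaced by $n^{1/4}$ and $n^2$.
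\end{theorem}
\begin{proof}
Repeat the preceding proof with $s=1$ and the corresponding value of $\Theta$.
\end{proof}

\section{Approximations for Gradients and Hessians from Noisy Values}

The approximations rest on the following inequality, in which no curvature appears.

\begin{theorem}\label{thm:sample}
There is an absolute constant $C_0$ for which the following holds, with $\Theta$ as in \eqref{eq:Theta}. For every complete $\cM$, every $p\in\cM$, $r>0$ and $s\in\{1,2\}$, there is a probability measure $\mu$ on $\cB(p,r)$ such that
\begin{equation}\label{eq:sample}
\|\grad\phi(p)\|\le\frac\Theta r\,\|\phi\|_{L^2(\mu)}+r^s[\phi]_s
\qquad\text{whenever }[\phi]_s<\infty.
\end{equation}
\end{theorem}

We first prove a dual statement. Let $\mathcal K_s$ be the set of smooth functions $\phi$ such that $\|\grad\phi(p)\|=1$ and $\|\nabla^{s+1}\phi\|\le1$ on $\cB(p,1)$. For a finitely supported probability distribution $\pi$ on $\mathcal K_s$, put
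\[
\Lambda(\pi)\coloneqq\max_{q\in\cB(p,1)}\E_{\phi\sim\pi}\,\phi(q)^2.
\]

\subsection{The dual inequality for Lipschitz Hessians}

The next proof uses a Bochner formula for a degenerate diffusion operator, in the spirit of the Bakry--\'Emery calculus \cite{BGL}. The operator is chosen so that its curvature term is controlled by \eqref{eq:ricci}.

\begin{proposition}\label{prop:two}
If $s=2$, then $\Lambda(\pi)\ge c/n$.
\end{proposition}
\begin{proof}
Multiply each function in the support of $\pi$ by the square root of its probability. This gives finitely many functions $\phi_j$ with $\|\nabla^3\phi_j\|\le L_j$ on $\cB(p,1)$ and $\sum_jL_j^2\le1$. Put $a(q)=(\sum_j\|\grad\phi_j(q)\|^2)^{1/2}$, so that $a(p)=1$.

\emph{Step 1: normalization.} Let $p'$ maximize $a(q)(1-d(p,q))$ on $\cB(p,1)$, and put $\rho=(1-d(p,p'))/2$. Then $a(p')\ge1$, $a(p')\rho\ge1/2$, and $a\le2a(p')$ on $\cB(p',\rho)\subset\cB(p,1)$. Multiply all lengths by $2/\rho$, divide all functions by $a(p')\rho/2\ge1/4$, and rename $p'$ as $p$. This does not increase the third derivatives. We may therefore assume that
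\[
a(p)=1,\qquad a\le2\ \text{ and }\ \|\nabla^3\phi_j\|\le L_j\ \text{ on }\cB(p,2),
\]
and it suffices to prove that $\Lambda\coloneqq\max_{\cB(p,2)}\sum_j\phi_j^2\ge c/n$.

Let $w$ be a tangent vector at a point of $\cB(p,1)$. Apply the last inequality of Lemma~\ref{lem:taylor} along the geodesic of length one in the direction of $w$, and use \eqref{eq:ricci}. We obtain
\begin{equation}\label{eq:HR}
\Big(\sum_j\|\hess\phi_j[w]\|^2\Big)^{1/2}\le5\|w\|,\qquad
\sum_j|\langle R(w,\grad\phi_j)\grad\phi_j,w\rangle|\le4\|w\|^2.
\end{equation}
In particular, $a\ge1/2$ on $\cB(p,1/10)$.

\emph{Step 2: the operator.} Choose a smooth $\chi\colon\cM\to[0,1]$ that equals one on $\cB(p,1/10)$, is supported in $\cB(p,1)$, and satisfies $\|\grad\chi\|\le2$. Define
\[
X_i=\chi\grad\phi_i,\qquad\cL u=\sum_i\langle\hess u[X_i],X_i\rangle.
\]
Then $\sum_i\|X_i\|^2\le4$ and $\sum_i\|\nabla_wX_i\|^2\le81\|w\|^2$. For smooth $u$,
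\begin{equation}\label{eq:dL}
\langle\grad\cL u,w\rangle=\sum_i\langle(\nabla_w\hess u)[X_i],X_i\rangle+2\sum_i\langle\hess u[X_i],\nabla_wX_i\rangle.
\end{equation}
Thus $\|\grad\cL\phi_j\|\le4L_j+18(\sum_i\|\hess\phi_j[X_i]\|^2)^{1/2}$, and \eqref{eq:HR} gives
\begin{equation}\label{eq:Lphi}
\Big(\sum_j\|\grad\cL\phi_j\|^2\Big)^{1/2}\le184.
\end{equation}
With $w=\grad u$, we also have
\[
\tfrac12\cL\|w\|^2=\sum_i\|\hess u[X_i]\|^2+\sum_i\langle(\nabla_{X_i}\hess u)[X_i],w\rangle.
\]
Subtract \eqref{eq:dL}. By the Ricci identity and \eqref{eq:HR}, the third-order terms differ by at most $4\|w\|^2$. Completing the square in the other terms gives
\begin{equation}\label{eq:bochner}
\tfrac12\cL\|\grad u\|^2\ge\langle\grad\cL u,\grad u\rangle-85\|\grad u\|^2.
\end{equation}

\emph{Step 3: smoothing.} By doubling a large smooth compact domain, regard a neighborhood of $\cB(p,2)$ as an open subset of a closed Riemannian manifold $\cM'$. Multiply the $\phi_j$ by a common cutoff with values in $[0,1]$ that equals one on $\cB(p,1)$ and is supported in $\cB(p,2)$. Then $\sum_j\phi_j^2\le\Lambda$ on all of $\cM'$.

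Let $\cL_\eta=\cL+\eta\Delta$, where $\Delta$ is the Laplacian of $\cM'$. For small $\eta>0$, compactness and the classical Bochner formula show that \eqref{eq:Lphi} and \eqref{eq:bochner} hold for $\cL_\eta$, with the constants $185$ and $86$. Put $t=10^{-3}$. The operator $1-t\cL_\eta$ is elliptic of index zero, and it is injective by the maximum principle. Hence there are smooth functions $u_j$ with
\[
u_j-t\cL_\eta u_j=\phi_j.
\]
The differences $e_j=u_j-\phi_j$ satisfy $\cL_\eta e_j=e_j/t-\cL_\eta\phi_j$. Let $E^2$ be the maximum of $\sum_j\|\grad e_j\|^2$. Summing \eqref{eq:bochner} over $j$ at a maximum point gives $0\ge E^2/t-185E-86E^2$. Therefore $E\le1/4$.

\emph{Step 4: the dimension.} Put $Z=\sum_ju_j^2$ and $\Gamma=\sum_{i,j}\langle X_i,\grad u_j\rangle^2$. Then
\begin{equation}\label{eq:Z}
Z-t\cL_\eta Z\le\sum_j(2u_j\phi_j-u_j^2)-2t\Gamma\le\Lambda-2t\Gamma.
\end{equation}
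The maximum principle gives $0\le Z\le\Lambda$. The matrix $(\langle X_i,\grad u_j\rangle)_{i,j}$ has rank at most $n$, so the square of its trace is at most $n\Gamma$. On $\cB(p,1/10)$ the trace is at least $a(a-E)\ge1/8$. Hence $\Gamma\ge1/(64n)$ on that ball.

\emph{Step 5: localization.} Let $q$ maximize $Z-200\Lambda\,d(p,\cdot)^2$ on $\cB(p,1/10)$. Since $\Lambda>0$ and $0\le Z\le\Lambda$, we have $d(p,q)<1/10$. Let $\gamma\colon[0,1]\to\cM$ be a minimizing geodesic from $p$ to $q$, and let $V$ be a field along $\gamma$ with $V(0)=0$. The energy of the curve $z\mapsto\exp_{\gamma(z)}(\alpha V(z))$ is at least $d(p,\exp_q\alpha V(1))^2$, with equality at $\alpha=0$. The second variation formula therefore gives
\[
\langle\hess Z(q)[V(1)],V(1)\rangle\le400\Lambda\int_0^1\big(\|V'\|^2+|\langle R(\dot\gamma,V)V,\dot\gamma\rangle|\big)\,dz.
\]
Take $V(z)=z\grad\phi_i(\gamma(z))$ and sum over $i$. By \eqref{eq:HR},
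\[
\cL Z(q)\le400\Lambda\big((2+\tfrac12)^2+\tfrac4{100}\big)\le2800\Lambda.
\]
Taking instead $z$ times a parallel field bounds $\Delta Z(q)$ from above, independently of $\eta$. So $\cL_\eta Z(q)\le3000\Lambda$ for small $\eta$. Now \eqref{eq:Z} at $q$ yields $2t/(64n)\le4\Lambda$.
\end{proof}

\subsection{The dual inequality for Lipschitz gradients}

Inequality \eqref{eq:ricci} is no longer available. We replace the diffusion by a walk of about $\sqrt n$ steps and bounded total length.

\begin{proposition}\label{prop:one}
If $s=1$, then $\Lambda(\pi)\ge c\,n^{-3/2}$. If moreover $\cM=\mR^n$, then $\Lambda(\pi)\ge1/(16n)$.
\end{proposition}
\begin{proof}
The maps $\phi\mapsto\langle\grad\phi(p),w\rangle$, $w\in\T_p\cM$, form a subspace of $L^2(\pi)$ of dimension at most $n$. Let $\Pi(\phi,\phi')$ be the kernel of the orthogonal projector onto it. Define
\[
\psi_\phi=\E_{\phi'\sim\pi}\big[\Pi(\phi,\phi')\,\phi'\big],\qquad m_\phi=\|\Pi(\phi,\cdot)\|_{L^2(\pi)}.
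\]
Then $\E\,m_\phi^2\le n$, and $\|\hess\psi_\phi\|_{\op}\le m_\phi$ on $\cB(p,1)$.

Fix $q\in\cB(p,1)$. The vector $\grad\phi(q)$ is within $d(p,q)$ of the parallel transport of $\grad\phi(p)$ along a fixed minimizing geodesic. As a function of $\phi$, the transported vector is fixed by $\Pi$. Since $1-\Pi$ is a contraction,
\begin{equation}\label{eq:reg}
\E_\phi\|\grad\psi_\phi(q)-\grad\phi(q)\|^2\le d(p,q)^2.
\end{equation}

Put $k=\lceil\sqrt n\rceil$, $\alpha=1/100$ and $h=\alpha/k$. Draw $\phi_1,\dots,\phi_k$ independently from $\pi$, and write $\psi_i,m_i$ for $\psi_{\phi_i},m_{\phi_i}$. For $t\in[-h,h]^k$, let $q(t)$ be the point reached from $p$ by following the flow of $\grad\phi_1$ for time $t_1$, then that of $\grad\phi_2$ for time $t_2$, and so on. All gradients have norm at most $2$ on $\cB(p,1)$, so the path stays in $\cB(p,2\alpha)$.

The derivative $\partial_iq(t)$ is obtained by pushing $\grad\phi_i$ forward through the later flows. Along them, its covariant derivative is its image under $\pm\hess\phi_l$, so its norm stays below $2e^\alpha\le3$. The covariant derivative of $\grad\phi_i$ along the same path has norm at most $2$. Hence
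\[
\|\partial_iq(t)\|\le3,\qquad\|\partial_iq(t)-\grad\phi_i(q(t))\|\le5\alpha.
\]
Let $q^i$ be the point $q(t)$ with $t_i$ replaced by zero, and let $\rho_i=\|\grad(\psi_i-\phi_i)(q^i)\|$. The point $q^i$ is independent of $\phi_i$, so \eqref{eq:reg} gives $\E\rho_i\le2\alpha$. Varying $t_i$ joins $q^i$ to $q(t)$ by a curve of length at most $3h$. Therefore
\[
\frac{\partial}{\partial t_i}\psi_i(q(t))\ge(1-2\alpha)^2-10\alpha-3\big(\rho_i+3h(m_i+1)\big).
\]
The right side does not depend on $t_i$, and its expectation is at least $1-38\alpha\ge1/2$.

Now take $t=h\xi$, where $\xi_1,\dots,\xi_k$ are independent random signs. Integrating over $t_i\in[-h,h]$ gives $\E[\xi_i\psi_i(q(h\xi))]\ge h/2$. Sum over $i$ and apply the Cauchy--Schwarz inequality in $\phi'$:
\[
\frac\alpha2\le\E\,\E_{\phi'}\Big[\phi'(q(h\xi))\sum_i\xi_i\Pi(\phi_i,\phi')\Big]\le\sqrt{\Lambda(\pi)}\,\sqrt{kn}.
\]
This proves the first claim.

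In $\mR^n$, let $u$ be uniform on the unit sphere. By the divergence theorem, $2n\,\E[\phi(p+u/2)u]$ is the average of $\nabla\phi$ over $\cB(p,1/2)$, and so it has norm at least $1/2$. Its norm is also at most $2\sqrt n\,(\E\,\phi(p+u/2)^2)^{1/2}$. Averaging over $\pi$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
After rescaling the metric, we may assume $r=1$. Choose $C_0$ so that Propositions~\ref{prop:two} and \ref{prop:one} give $\Lambda(\pi)\ge\Theta^{-2}$. In the space of continuous functions on $\cB(p,1)$, the convex hull of $\{\phi^2:\phi\in\mathcal K_s\}$ is then disjoint from the open convex set $\{u:\max u<\Theta^{-2}\}$. A separating functional is bounded above on the latter set, so it is a nonzero nonnegative measure. After normalization, we obtain a probability measure $\mu$ with $\|\phi\|_{L^2(\mu)}\ge1/\Theta$ for all $\phi\in\mathcal K_s$. (If $\mathcal K_s$ is empty, any $\mu$ will do.) By homogeneity, every smooth $\phi$ satisfies
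\[
\|\grad\phi(p)\|\le\max\Big\{\Theta\|\phi\|_{L^2(\mu)},\ \max_{\cB(p,1)}\|\nabla^{s+1}\phi\|\Big\}.
\]
Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\subsection{Construction of the approximations}

We turn \eqref{eq:sample} into an estimator by two standard devices: the duality of optimal recovery \cite{MR}, and the median of means over a net of directions \cite{LM}.

\begin{proposition}\label{prop:est}
Let $[f]_s\le L$, $\delta\le Lr^{s+1}/\Theta$, $p\in\cM$ and $\beta\in(0,1)$. With $\mathcal O(\Theta^2n^s(n+\ln(1/\beta)))$ queries to any $\delta$-oracle, one can find $g$ such that
\[
\|g-\grad f(p)\|\le26Lr^s
\]
with probability at least $1-\beta$. If $s=2$, one also finds a self-adjoint $B$ with $\|B-\hess f(p)\|_{\op}\le7nLr$.
\end{proposition}
\begin{proof}
Fix an orthonormal basis $e_1,\dots,e_n$ of $\T_p\cM$ and write $\hat f=\tilde f\circ\exp_p$. As in \cite{LSYZ}, put
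\[
g^0_i=\frac{\hat f(re_i)-\hat f(-re_i)}{2r},\qquad
B_{ij}=\frac{\hat f(re_i+re_j)-\hat f(re_i)-\hat f(re_j)+\hat f(0)}{r^2},
\]
except that $B=0$ if $s=1$. By Lemma~\ref{lem:taylor}, each $g_i^0$ has error at most $2Lr^s$. For $s=2$, each $B_{ij}$ has error at most $6Lr$, so $\|B-\hess f(p)\|_{\op}\le6nLr$. Choose a Borel map $q\mapsto v(q)$ on $\cB(p,r)$ with $\exp_pv(q)=q$ and $\|v(q)\|\le r$. The known function
\[
f^0(q)=\hat f(0)+\langle g^0,v(q)\rangle+\tfrac12\langle B[v(q)],v(q)\rangle
\]
satisfies $|f-f^0|\le7n^{s/2}Lr^{s+1}$ on $\cB(p,r)$.

For a unit vector $u$, the functional $\phi\mapsto\langle u,\grad\phi(p)\rangle$ is dominated by the sum of the two seminorms in \eqref{eq:sample}. By the Hahn--Banach theorem, it is a sum of two functionals, each dominated by one of them. So there is $k_u\in L^2(\mu)$, independent of $f$, such that
\[
\|k_u\|_{L^2(\mu)}\le\frac\Theta r,\qquad\Big|\int k_uf\,d\mu-\langle u,\grad f(p)\rangle\Big|\le Lr^s.
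\]
Draw $N=\lceil784\,\Theta^2n^s\rceil$ independent points $q_i$ from $\mu$, and set
\[
Y_u=\int k_uf^0\,d\mu+\frac1N\sum_{i=1}^Nk_u(q_i)\big(\tilde f(q_i)-f^0(q_i)\big).
\]
With $f$ in place of $\tilde f$, this variable has mean $\int k_uf\,d\mu$ and variance at most $(Lr^s)^2/16$. With probability at least $15/16$, the empirical mean of $k_u^2$ is at most $16\Theta^2/r^2$. In that case, any choice of the noise changes $Y_u$ by at most $4\delta\Theta/r\le4Lr^s$. Thus
\begin{equation}\label{eq:Yu}
|Y_u-\langle u,\grad f(p)\rangle|\le6Lr^s
\end{equation}
on an event of probability at least $7/8$ that, given $f^0$, depends only on the points $q_i$.

Let $u$ range over a $1/2$-net of the unit sphere with at most $5^n$ elements. The same evaluations serve all $u$. Repeat the construction with $\lceil4\ln(5^n/\beta)\rceil$ independent samples, and take the median $\bar Y_u$ for each $u$. By Hoeffding's inequality, all medians satisfy \eqref{eq:Yu} with probability at least $1-\beta$. Return any $g$ with $|\langle u,g\rangle-\bar Y_u|\le7Lr^s$ for all $u$ in the net, or $g=0$ if there is none. On the good event, the error of $g$ is at most $13Lr^s$ in each direction of the net, and hence at most $26Lr^s$ in norm.
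\end{proof}

The constants leave room to give $g$ and $B$ rational coordinates. Algorithm 1 can then visit only countably many base points, so $\mu$ need not depend measurably on $p$.

\begin{remark}
Suppose that $s=2$ and that the pullback satisfies
\[
\|\nabla(f\circ\exp_p)(v)-\grad f(p)-\hess f(p)[v]\|\le\tfrac L2\|v\|^2,
\]
which is one of the settings of \cite{LSYZ}. Then it suffices to compute $g^0$ in a uniformly random orthonormal basis. Indeed, the truncation error of the central difference in direction $u$ is an odd function of $u$, with Lipschitz constant $Lr^2/2$ on the unit sphere. By the Poincar\'e inequality, the truncation error of $g^0$ has mean square at most $L^2r^4/2$. The noise adds at most $\sqrt n\,\delta/r$. Theorem~\ref{thm:sample} is what removes the condition on the pullback.
\end{remark}

\section{Lower Bounds}

In this section, $n$ exceeds an absolute constant and the budget $T$ is an integer with $1\le T\le e^{cn}$. Put
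\[
J=16n^2T,\qquad\nu=C\sqrt{(\ln J)/n}.
\]
The constant in $\nu$ is fixed by the next lemma. By reducing $c$ in the bound on $T$, we can make $\nu$ smaller than any given absolute constant.

\begin{lemma}\label{lem:vec}
There are unit vectors $v_1,\dots,v_J\in\mR^n$ such that $|\langle v_i,v_j\rangle|\le\nu$ for $i\ne j$, and such that every $z\in\mR^n$ satisfies $|\langle v_j,z\rangle|\le\nu\|z\|$ for all but at most $n$ indices $j$.
\end{lemma}
\begin{proof}
Let $v_j=w_j/\|w_j\|$, where the $w_j$ are independent $\mathcal N(0,I/n)$ vectors. By Gaussian tail bounds, with probability at least $3/4$ all $\|w_j\|\ge1/2$ and the first property holds. A signed sum of $n$ distinct $w_j$ is a standard Gaussian vector. Hence the probability that some such sum has norm above $n\nu/2$ is at most $(2J)^n2^{n/2}e^{-n^2\nu^2/16}<1/4$. A failure of the second property would produce such a sum.
\end{proof}

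\begin{lemma}\label{lem:hide}
Let $f_0,f_1,\dots,f_J$ be smooth functions on $\cM$. Suppose that at each $q\in\cM$, all but at most $2n^2$ indices $j\ge1$ satisfy
\[
|f_j(q)-f_0(q)|\le\delta\qquad\text{and}\qquad\|\grad f_j(q)\|>\epsilon.
\]
Then, for every method with at most $T$ queries, there are $j\ge1$ and a $\delta$-oracle for $f_j$ on which it returns an $\epsilon$-stationary point with probability at most $1/4$.
\end{lemma}
\begin{proof}
Let $\tilde f_j=f_0$ where $|f_j-f_0|\le\delta$, and $\tilde f_j=f_j$ elsewhere. Fix the random seed and run the method on $f_0$. At most $2n^2(T+1)\le J/4$ indices are exceptional at one of its queries or at its output. For every other $j$, the run on $\tilde f_j$ is the same, and it fails. Average over the seed and over $j$.
\end{proof}

Multiplying lengths by $r$ and functions by $a$ changes $(L,\delta,\epsilon)$ into $(aL/r^{s+1},a\delta,a\epsilon/r)$. This preserves $\epsilon/(L^{1/(s+1)}\delta^{s/(s+1)})$. So an example for one pair $(L,\delta)$ gives examples for all pairs.

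\subsection{The Euclidean floors}

The following is the usual hidden-direction argument; compare \cite{JLGJ}.

\begin{proposition}\label{prop:flat}
Let $s\in\{1,2\}$, $L,\delta>0$, $\cM=\mR^n$ and
\[
\epsilon\le c\left(\frac n{\ln(nT)}\right)^{\frac s{2(s+1)}}L^{\frac1{s+1}}\delta^{\frac s{s+1}}.
\]
For every method with at most $T$ queries, there are a smooth $f$, bounded below and with $[f]_s\le L$, and a $\delta$-oracle on which it succeeds with probability at most $1/4$. For $s=2$, the same holds on any closed manifold $\cM$, provided that $\delta/L$ is small enough in terms of $\cM$.
\end{proposition}
\begin{proof}
Let $\chi$ be a fixed smooth radial cutoff, equal to one for $\|x\|\le1$ and to zero for $\|x\|\ge2$. The functions $\phi_j(x)=\chi(x)\langle v_j,x\rangle$ have derivatives of order at most three bounded by an absolute constant $C_1$. Put $f_0=(C_1+1)\|x\|^2/2$ and $f_j=f_0+\phi_j$. Outside the unit ball, $\|\nabla f_j\|\ge1$. At a point inside it, $\nabla f_j=\nabla f_0+v_j$ has norm at most $1/4$ for at most one $j$. At every point, $|\phi_j|\le2\nu$ for all but $n$ indices. Apply Lemma~\ref{lem:hide} and rescale.

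On a closed manifold, fix a Morse function $f_0$ with $[f_0]_2\le L/2$. Put $a=\delta/(2\nu)$ and $r=(Ca/L)^{1/3}$. Obtain $f_j$ by adding $a\phi_j(x/r)$ in normal coordinates at each critical point of $f_0$. As $r\to0$, the rescaled metrics converge smoothly to the Euclidean one, so $[f_j]_2\le L$ for small $r$. At distance at least $r$ from the critical points, $\|\grad f_0\|$ is at least a fixed multiple of $r$, which dominates $a/r=\mathcal O(Lr^2)$. Within distance $r$, the preceding argument applies with $\epsilon=a/(4r)$.
\end{proof}

In the Euclidean example, $D_f=\mathcal O(\epsilon^{(s+1)/s}L^{-1/s})$ for $p_1=0$ and $\epsilon$ at the stated threshold. The failure is therefore not caused by a large initial gap.

\subsection{A manifold with a higher floor}

\begin{theorem}\label{thm:curved}
Let $n\ge C$, $1\le T\le e^{cn}$ and $L,\delta>0$, and put
\[
\epsilon_*=\frac c{\ln^2n}\left(\frac n{\ln(nT)}\right)^{3/8}\sqrt{L\delta}.
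\]
There is a closed $n$-dimensional Riemannian manifold, depending on $n$, $T$ and $\delta/L$, with the following property. For every randomized method with at most $T$ queries, there are a smooth $f$ with
\[
[f]_1\le L,\qquad\max f-\min f\le C(\ln^3n)\,\epsilon_*^2/L,
\]
and a $\delta$-oracle on which the method returns an $\epsilon_*$-stationary point with probability at most $1/4$.
\end{theorem}

The manifold is the double of a domain in $\mR^n$. For polynomial budgets, each point of the domain lies within about $n^{-1/4}$ of a sparse combination of the $v_j$. After the sparse part is subtracted, most of the linear functions $\langle v_j,\cdot\rangle$ have size about $n^{-3/4}$ there. The main task is to choose a metric in which their Hessians stay bounded when the domain is doubled.

\begin{proof}
\emph{Step 1: the domain.} Let $b=32$. Let $K\ge1$ be the largest integer with $\nu b^KK^2\le c_0$, where $c_0$ is a small absolute constant. In Steps 1--6, no implied constant depends on $c_0$, which is chosen last. Put
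\[
m=b^K,\qquad h=1/m,\qquad\zeta=\nu mK\le c_0/K,\qquad\kappa=2\ln m.
\]
Fix smooth even functions $\psi,\tau\colon\mR\to[0,2]$, both equal to $2$ on $[3b,\infty)$, such that
\[
\psi=0\text{ on }[0,1],\quad\psi(2)=1,\quad\psi'>0\text{ on }(1,3b);\qquad
\tau(t)=t^2\text{ on }[0,1],\quad\tau'>0\text{ on }(0,3b).
\]
For $x\in\mR^n$, write $y_j=\langle v_j,x\rangle$ and $\cA=\{j:|y_j|\ge h\}$. Define
\begin{gather*}
F_l(x)=b^{-l}\sum_j\psi(b^ly_j)\quad(0\le l<K),\qquad
F_K(x)=m\Big(\|x\|^2-\sum_j\big(y_j^2-h^2\tau(my_j)\big)\Big),\\
\omega_l=e^{\kappa(F_l-1)},\qquad N=\sum_{l=0}^K\omega_l,\qquad
U=\{x:|\cA|\le2m\},\qquad D=\{x\in U:N(x)\le1\}.
\end{gather*}
The set $U$ is open, and $0\in D$. We claim that $D$ is compact.

Suppose that $N(x)\le1$. Then all $F_l(x)\le1$. Consequently, all $|y_j|\le2$, and
\begin{equation}\label{eq:count}
\#\{j:|y_j|\ge2b^{-l}\}\le b^l\qquad(0\le l<K).
\end{equation}
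Let $\mathcal I$ be a set with $\{j:|y_j|>h\}\subset\mathcal I\subset\cA$ and $|\mathcal I|\le3m$. Summing \eqref{eq:count} over the scales gives $\sum_{j\in\mathcal I}|y_j|=\mathcal O(K)$. Let $V$ be the matrix with columns $v_j$, $j\in\mathcal I$. The entries of $V^\top V-I$ are at most $\nu$ in absolute value, and $3m\nu\le1/2$. Hence
\begin{equation}\label{eq:rip}
\tfrac12I\preceq V^\top V\preceq\tfrac32I.
\end{equation}
Write $x=x_\perp+V\beta$ with $V^\top x_\perp=0$. From $y_{\mathcal I}=V^\top V\beta$ we get $\|\beta\|_1=\mathcal O(K)$ and $\|\beta-y_{\mathcal I}\|_\infty=\mathcal O(\nu K)$. Since $\|x\|^2=\|x_\perp\|^2+\langle y_{\mathcal I},\beta\rangle$,
\begin{equation}\label{eq:FK}
F_K(x)=m\|x_\perp\|^2+h\sum_{j\in\mathcal I}\tau(my_j)+\mathcal O(c_0).
\end{equation}
It follows that $|\mathcal I|\le2m$ and $\|x_\perp\|^2\le2h$. Taking $\mathcal I=\cA$ shows that $D$ is bounded. A limit of points of $D$ has at most $2m$ indices with $|y_j|>h$. If it had $|\cA|>2m$, we could choose $\mathcal I$ of size $2m+1$, which is impossible. So $D$ is closed.

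\emph{Step 2: Euclidean estimates.} From now on, $x\in D$ and $\mathcal I=\cA$. The symbols $\nabla$, $\nabla^2$ and $\|\cdot\|$ refer to the Euclidean metric. Put $a_l=\nabla F_l$, and
\[
\vartheta_l(t)=\psi'(b^lt)\quad(l<K),\qquad\vartheta_K(t)=\tau'(mt),\qquad\varsigma(t)=t-\tfrac h2\vartheta_K(t).
\]
The function $\varsigma$ vanishes on $[-h,h]$. Moreover, $\varsigma'=\mathcal O(1)$, $\varsigma''=\mathcal O(m)$ and $\sum_j|\varsigma(y_j)|=\mathcal O(K)$. We have $a_l=\sum_j\vartheta_l(y_j)v_j$ for $l<K$, and
\begin{equation}\label{eq:aK}
a_K=2m\Big(x-\sum_j\varsigma(y_j)v_j\Big)=2mx_\perp+\sum_{j\in\cA}\big(\vartheta_K(y_j)+\mathcal O(\zeta)\big)v_j.
\end{equation}
For $l<K$, at most $2b^{l+1}$ indices satisfy $|y_j|>b^{-l}$. Together with \eqref{eq:rip}, this gives, for all $l\le K$ and all $j$,
\begin{equation}\label{eq:basic}
\|a_l\|^2=\mathcal O(b^l),\qquad\|\nabla^2F_l\|_{\op}=\mathcal O(b^l),\qquad\langle v_j,a_l\rangle=\vartheta_l(y_j)+\mathcal O(\zeta).
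\end{equation}
Let $A$ be the matrix with rows $a_0,\dots,a_K$, and let $Q=AA^\top$. For $l<K$, put $P_l=\sum_j\vartheta_l(y_j)\vartheta_{l+1}(y_j)$. This quantity is nonnegative and $\mathcal O(b^l)$. Since $\vartheta_l\vartheta_k=0$ for $k\ge l+2$,
\begin{equation}\label{eq:Q}
Q_{l,l+1}=P_l+\mathcal O(\zeta b^l),\qquad Q_{lk}=\mathcal O(\zeta b^l)\quad(k\ge l+2).
\end{equation}

There is an absolute constant $c_1\in(0,1]$ such that
\begin{equation}\label{eq:active}
F_l(x)\ge\tfrac12\quad\Longrightarrow\quad Q_{ll}\ge c_1b^l.
\end{equation}
Indeed, by \eqref{eq:count}, the indices with $b^l|y_j|\ge2b$ contribute at most $2/b=1/16$ to $F_l$ (to the sum in \eqref{eq:FK} if $l=K$). There are no such indices if $l=0$. Let $l<K$. The indices with $0<\psi(b^ly_j)\le1/(16b)$ contribute at most $1/8$. So at least $b^l/8$ indices have $b^l|y_j|$ in a fixed compact subset of $(1,3b)$, where $\psi'\ge c$. Now use \eqref{eq:rip}. If $l=K$, we have $\tau\le C(\tau')^2$ on $[1,2b]$. Hence $m\|x_\perp\|^2+Ch\sum_{j\in\cA}\vartheta_K(y_j)^2\ge1/4$ by \eqref{eq:FK}, and \eqref{eq:active} follows from \eqref{eq:aK} and \eqref{eq:rip}.

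We also use the seminorm $\|w\|_*=|\langle a_K,w\rangle|+\sum_{j\in\cA}|\langle v_j,w\rangle|$. The preceding estimates give
\begin{equation}\label{eq:star}
\|v_j\|_*=\mathcal O(1),\qquad\|a_l\|_*=\mathcal O(b^l),\qquad|\langle a_l,w\rangle|=\mathcal O(\|w\|_*).
\end{equation}

\emph{Step 3: the metric.} Put $q_l=P_l+c_1b^l/8$. Define a positive definite matrix $\Omega(x)$ of order $K+1$ by
\begin{equation}\label{eq:Omega}
\xi^\top\Omega\xi=\sum_{l<K}q_l\omega_l\omega_{l+1}(\xi_l-\xi_{l+1})^2+\sum_{l\le K}\omega_l\xi_l^2.
\end{equation}
Let $W=\diag(\omega)$ and $\Psi=\omega/\kappa$, so that the Jacobian of $\Psi$ is $WA$. We equip $U$ with the smooth metric
\[
\mathsf g=I+(WA)^\top\Omega^{-1}(WA).
\]
The vector $\nabla P_l$ is a combination of $\mathcal O(b^l)$ vectors $v_j$, $j\in\cA$, with coefficients $\mathcal O(b^l)$. Therefore, each of the two weights $\varpi=q_l\omega_l\omega_{l+1}$ and $\varpi=\omega_l$ in \eqref{eq:Omega} satisfies
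\begin{equation}\label{eq:logder}
|\partial_w\ln\varpi|\le C\kappa\min\{b^{l/2}\|w\|,\|w\|_*\}.
\end{equation}

Put $S=W^{-1}\Omega W^{-1}$ and $d_l=Q_{ll}+S_{ll}$. Then $d_l\ge c_1b^l$. This follows from \eqref{eq:active} if $F_l\ge1/2$, and from $S_{ll}\ge1/\omega_l\ge m$ otherwise. The matrix $S$ is tridiagonal with $S_{l,l+1}=-q_l$, so the terms $P_l$ cancel in $Q+S$. By \eqref{eq:Q},
\[
\sum_{k\ne l}\frac{|(Q+S)_{lk}|}{d_k}\le\frac14+\mathcal O(K\zeta)\le\frac12.
\]
Consequently, every $\lambda\in\mR^{K+1}$ satisfies
\begin{equation}\label{eq:solve}
\max_ld_l|\lambda_l|\le2\|(Q+S)\lambda\|_\infty.
\end{equation}

\emph{Step 4: gradients and Hessians in the metric $\mathsf g$.} For a smooth function $\phi$, the gradient $X=\mathsf g^{-1}\nabla\phi$ is given by
\begin{equation}\label{eq:gradg}
X=\nabla\phi-A^\top\lambda,\qquad(Q+S)\lambda=A\nabla\phi.
\end{equation}
The vector $\xi=W^{-1}\lambda$ satisfies $\Omega\xi=WAX$. Let $u$ be a $\mathsf g$-unit vector and put $\eta=\Omega^{-1}WAu$, so that $\|u\|^2+\eta^\top\Omega\eta=1$. The formula for the Christoffel symbols gives
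\begin{align}
\hess_{\mathsf g}\phi[u,u]&=\nabla^2\phi[u,u]-(\partial_u\mathsf g)(u,X)+\tfrac12(\partial_X\mathsf g)(u,u)\notag\\
&=\nabla^2\phi[u,u]-\sum_l\xi_l\nabla^2\Psi_l[u,u]+\eta^\top(\partial_u\Omega)\xi-\tfrac12\eta^\top(\partial_X\Omega)\eta.\label{eq:hessg}
\end{align}

We claim that, for any vectors $\lambda=W\xi$ and $X$ with
\begin{equation}\label{eq:good}
\max_ld_l|\lambda_l|=\mathcal O(1),\qquad\|X\|_*=\mathcal O(K),
\end{equation}
each of the last three terms of \eqref{eq:hessg} is $\mathcal O(K^2)$. For the first, $\nabla^2\Psi_l=\omega_l(\nabla^2F_l+\kappa a_la_l^\top)$, so its $l$th summand is $\mathcal O(\kappa b^l|\lambda_l|)=\mathcal O(\kappa)$. For the second, the two terms of index $l$ in \eqref{eq:Omega} are each at most
\[
2\big(S_{ll}\lambda_l^2+S_{l+1,l+1}\lambda_{l+1}^2\big)=\mathcal O(b^{-l}),
\]
where the last summand is omitted for $l=K$. Hence \eqref{eq:logder} and the Cauchy--Schwarz inequality give $\eta^\top(\partial_u\Omega)\xi=\mathcal O(\kappa\sqrt K)$. The third is $\mathcal O(\kappa K)$ by \eqref{eq:logder}. Since $\kappa=\mathcal O(K)$, the claim follows.

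\emph{Step 5: the functions.} Define
\[
\phi_j(x)=y_j-\sum_{i\ne j}\langle v_i,v_j\rangle\varsigma(y_i).
\]
On $D$, we have
\[
|\phi_j|\le3,\qquad\|\nabla\phi_j-v_j\|\le\tfrac18,\qquad\|\nabla\phi_j\|_*=\mathcal O(1),\qquad\|\nabla^2\phi_j\|_{\op}=\mathcal O(\nu m).
\]
By \eqref{eq:star} and \eqref{eq:solve}, the vectors $\lambda$ and $X$ in \eqref{eq:gradg} satisfy \eqref{eq:good}. Thus
\begin{equation}\label{eq:Hphi}
\|\grad_{\mathsf g}\phi_j\|_{\mathsf g}\le2,\qquad\|\hess_{\mathsf g}\phi_j\|_{\mathsf g}=\mathcal O(K^2).
\end{equation}

Next take $\phi=N/\kappa=\sum_l\Psi_l$, for which $\nabla\phi=A^\top\omega$. Let $\one=(1,\dots,1)$, and note that $S\omega=\one$. Put $\lambda'=(Q+S)^{-1}\one$. Then \eqref{eq:gradg} gives
\[
\lambda=\omega-\lambda',\qquad X=A^\top\lambda',\qquad\xi=\one-W^{-1}\lambda'.
\]
The pair $(\lambda',X)$ satisfies \eqref{eq:good}. In \eqref{eq:hessg}, the part $\one$ of $\xi$ cancels $\nabla^2\phi$. Its only other contribution is
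\[
\eta^\top(\partial_u\Omega)\one=\eta^\top\partial_u\omega=\kappa\,\eta^\top\Omega\eta\in[0,\kappa].
\]
It follows that
\begin{equation}\label{eq:HN}
\|\hess_{\mathsf g}N\|_{\mathsf g}=\mathcal O(K^3).
\end{equation}

Suppose now that $N(x)\ge1/2$, and let $\rho=\|X\|_{\mathsf g}$. Then $\rho^2=\|X\|^2+\xi^\top\Omega\xi$. So $\|X\|\le\rho$, and $\|\lambda\|_1^2\le N\sum_l\omega_l\xi_l^2\le\rho^2$. Choose $l$ with $\omega_l\ge1/(2K+2)$. Then $F_l\ge1/2$, and \eqref{eq:Q} and \eqref{eq:active} yield
\[
Cb^{l/2}\rho\ge\langle a_l,X\rangle=\sum_kQ_{lk}(\omega_k-\lambda_k)\ge b^l\Big(\frac{c_1}{2K+2}-C\zeta-C\rho\Big).
\]
Since $\zeta\le c_0/K$, we get $\rho\ge c/K$. That is,
\begin{equation}\label{eq:GN}
\|\grad_{\mathsf g}N\|_{\mathsf g}\ge c\qquad\text{where }\tfrac12\le N\le1.
\end{equation}

\emph{Step 6: the manifold.} On $U\times\mR$ with the metric $\mathsf g+dt^2$, put $G(x,t)=N(x)+t^2$. The set $\{G=1\}$ is nonempty and compact, and $\|\grad G\|\ge c$ on it by \eqref{eq:GN}. Let $\cM$ be one of its connected components. This is a closed manifold of dimension $n$. By \eqref{eq:HN}, its second fundamental form has norm $\mathcal O(K^3)$. Let $f_j(x,t)=\phi_j(x)$ on $\cM$. Then \eqref{eq:Hphi} gives $[f_j]_1=\mathcal O(K^3)$.

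Fix $(x,t)\in\cM$. If $j\notin\cA$, then $\phi_j(x)=\frac h2\langle v_j,a_K\rangle$ by \eqref{eq:aK}. Lemma~\ref{lem:vec} and \eqref{eq:basic} therefore give
\[
|f_j(x,t)|=\mathcal O(\nu m^{-1/2})\qquad\text{for all but }2m+n\text{ indices }j.
\]
The vectors $(u,0)$ with $Au=0$ are tangent to $\cM$, and the metric is Euclidean on them. So $\|\grad f_j\|$ is at least the norm of the Euclidean projection of $\nabla\phi_j$ onto $\ker A$. Apply Lemma~\ref{lem:vec} to an orthonormal basis of the row space of $A$. We obtain
\[
\|\grad f_j(x,t)\|\ge1-\nu\sqrt{K+1}-\tfrac18>\tfrac14\qquad\text{for all but }(K+1)n\text{ indices }j.
\]

\emph{Step 7: conclusion.} The choice of $K$ gives $K=\mathcal O(\ln n)$, $m\le n$ and $m\ge c/(\nu K^2)$. In particular, there are at most $2n^2$ exceptional indices at each point. Lemma~\ref{lem:hide} applies with $f_0=0$, accuracy $1/4$, and the Lipschitz constant and noise level
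\[
L_0=C\ln^3n,\qquad\delta_0=C\nu^{3/2}\ln n.
\]
Rescale so that $(L_0,\delta_0)$ becomes $(L,\delta)$. The accuracy becomes $\frac14\sqrt{L\delta/(L_0\delta_0)}$, which lies between $\epsilon_*$ and $C\epsilon_*$ for a suitable constant in the definition of $\epsilon_*$. The oscillation of $f_j$ becomes at most $6\delta/\delta_0\le CL_0\epsilon_*^2/L$.
\end{proof}

\begin{corollary}\label{cor:gap}
Fix $\gamma\in(1/4,3/8)$ and $0<\alpha<1-8\gamma/3$. Let $\epsilon=n^\gamma\sqrt{L\delta}$, and consider the functions with $[f]_1\le L$ and $D_f\le n\epsilon^2/L$, given by $\delta$-oracles. For all sufficiently large $n$, the following statements hold.
\begin{itemize}
\item[(i)] In $\mR^n$, an $\epsilon$-stationary point can be found with probability at least $3/4$ using $\mathcal O(n^4)$ evaluations.
\item[(ii)] On some closed $n$-dimensional manifold, no method with at most $\exp(n^\alpha)$ evaluations guarantees a success probability above $1/4$.
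\end{itemize}
\end{corollary}
\begin{proof}
Item (i) follows from Theorem~\ref{thm:grad}. For (ii), take $T=\lfloor\exp(n^\alpha)\rfloor$ in Theorem~\ref{thm:curved}. Since $3(1-\alpha)/8>\gamma$, for large $n$ we have $\epsilon\le\epsilon_*\le n^{1/8}\epsilon$. The bound on $D_f$ then holds as well.
\end{proof}

\section{Conclusion}

For randomized methods with polynomially many evaluations, we have determined, up to logarithmic factors, the worst-case noise floor over all complete $n$-dimensional manifolds. It is $n^{1/3}L^{1/3}\delta^{2/3}$ for a Lipschitz Hessian, as in $\mR^n$. It is $n^{3/8}\sqrt{L\delta}$ for a Lipschitz gradient, which exceeds the Euclidean floor by a factor of about $n^{1/8}$. So a Lipschitz Hessian, usually assumed in order to obtain faster rates, also protects the attainable accuracy from curvature.

Three questions remain. We have not optimized the powers of $n$ in the evaluation counts. It would be useful to have explicit sampling measures on general manifolds. Finally, the manifold of Theorem~\ref{thm:curved} is built for a given noise level, and we do not know whether any of the common matrix manifolds has a floor polynomially larger than the Euclidean one.

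\end{document}
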